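# Offline Policy Evaluation When Only the Q Function Is Low-Rank: The Exact Exponent at Every Horizon

Claude

*Autonomous unpublished manuscript*

## Abstract

Low-rank dynamics make offline policy evaluation possible with a number of trajectories nearly linear in $S+A$, the number of states plus actions. The usual explanation is that such dynamics make the $Q$ function a low-rank matrix. We determine what happens when only this consequence is assumed. Suppose the target policy has a low-rank $Q$ function, randomizes over $m$ actions, and is covered by an unknown behavior policy. Fix the rank, the horizon $H$, the accuracy and the concentrability coefficient. For $(\log S)^{12}\le m<A\le S$, the minimax number of trajectories is $S\,m^{\alpha_H}$ up to logarithmic factors, where
$$\alpha_2=\frac25,\qquad \alpha_H=\frac23-\frac{20}{21\,(3^{H-1}+1)}\quad(H\ge3).$$
The exponents $2/5,\ 4/7,\ 31/49,\dots$ increase strictly with the horizon, and the lower bound holds at rank one. The factor $m^{\alpha_H}$ disappears if the dynamics are low-rank or the behavior probabilities are logged. We also show that, without low-rank dynamics, a small operator discrepancy does not identify the policy's value.

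## 1 Introduction

In offline Reinforcement Learning (RL), a target policy is evaluated from trajectories collected by a different policy. Tabular methods estimate each state-action pair separately, and their sample size scales with $SA$ [12]. Matrix estimation methods reduce this to about $d(S+A)$ by treating the $Q$ function as an $S\times A$ matrix of rank $d$ [2, 3]. Xi, Yu and Chen [1] brought this approach to offline RL. Their method is model-free and does not use the behavior probabilities. Its error bound is the sum of an *operator discrepancy* between the policies and a statistical term of order $\sqrt{d(S+A)/K}$, for $K$ trajectories.

The assumption in [1] factorizes the transition kernel, so every Bellman backup has low rank. This is much stronger than low rank of the one $Q$ function being estimated. For example, the actions at a state can lead to very different futures and still have equal values. Is a low-rank $Q$ function enough for a sample size linear in $S+A$? If not, how many trajectories are needed?

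Existing work does not settle this question. It concerns realizability without Bellman completeness [4], for which Foster et al. [5] and Jia et al. [6] prove lower bounds. Their instances have two actions and far more states than samples, so they do not exclude a sample size linear in $S+A$. Positive results use stronger or class-dependent notions of coverage [6, 7], partial completeness [9], or a model of the occupancy ratio [8]. See also the recent reweighting methods [10, 11]. Sam, Chen and Yu [3] exhibit error amplification when only the optimal $Q$ function is low-rank, in a generative model with restricted queries. For our question, we know of no earlier upper bound below the tabular one and no lower bound above linear.

In this paper, we find the exact polynomial rate at every fixed horizon. Suppose there are $n$ states and $n$ actions, and the target randomizes over half of the actions. Up to logarithmic factors, the sample complexity is $n^{7/5}$ for $H=2$, $n^{11/7}$ for $H=3$, and $n^{80/49}$ for $H=4$. Thus a low-rank $Q$ function always gives a polynomial saving over $n^2$, but it is polynomially weaker than low-rank dynamics already at horizon two.

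The main difficulty is that most state-action pairs are seen at most once, so their behavior probabilities cannot be estimated. The Bellman residual of a wrong candidate can then be cancelled by a few over-sampled actions. Repeated visits can expose the cancellation, but other over-sampled actions can drown this evidence in noise. We show that both kinds of actions must lead to states where the candidate is wrong again. This gives a nonlinear recursion across the horizon, and we construct instances on which every step of it is tight.

Several ingredients come from earlier work. Multiplying two independent temporal-difference errors is Baird's double sampling [13], and testing residuals on level sets of candidates is in the spirit of [7]. Our hard instances use layered over-coverage, as in [5, 6]. Masking collisions by heavy elements is the mechanism behind the exponent $2/3$ in closeness testing [14, 15]. The moment-matching priors follow lower bounds for support size [16], and related complex-analytic arguments appear in [17]. Our contribution is the sharp recursion, the construction attaining it, and the resulting exponents.

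## 2 Problem Setup

### 2.1 MDP with a Low-Rank Q Function

We use the notation of [1]. The MDP has $S$ states, $A$ actions, horizon $H$, transition kernels $P_t$, deterministic rewards $r_t\in[0,1]^{S\times A}$, and initial distribution $\mu_1$. The target policy $\pi^\theta$ and behavior policy $\pi^\beta$ are Markov. Their state occupancy measures are $\mu_t^\theta,\mu_t^\beta$, and their state-action occupancy measures are $d_t^\theta,d_t^\beta$. We write $Q_t$ and $J$ for the target's $Q$ function and expected return. The target gives positive probability to at most $m$ actions at each state and step.

**Assumption 1.** For every $t$, the matrix $Q_t$ has rank at most $d$.

**Assumption 2.** For every $t$, we have $d_t^\theta\le C\,d_t^\beta$ entrywise.

We say that the MDP has *low-rank dynamics* if it satisfies the assumption of [1]. That is, each $r_t$ has rank at most $\lfloor d/2\rfloor$, and
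$$P_t(s'|s,a)=\sum_{i\le d/2}u_{t,i}(s',s)\,w_{t,i}(a)\quad\text{or}\quad P_t(s'|s,a)=\sum_{i\le d/2}u_{t,i}(s)\,w_{t,i}(s',a).$$
This implies Assumption 1. We impose it only in Section 5.

### 2.2 Offline Dataset

The dataset consists of $K$ independent trajectories from $\pi^\beta$. The estimator knows $\pi^\theta$, $\mu_1$ and $d$. It does not know $P$, $r$ or $\pi^\beta$. Let $K^*$ be the least $K$ for which some estimator achieves $|\widehat J-J|\le\varepsilon$ with probability at least $2/3$ on every instance satisfying Assumptions 1 and 2.

### 2.3 Notation and Horizon Exponents

We treat $H$, $C$ and $\varepsilon\in(0,1)$ as fixed. The symbol $\lesssim$ hides constants depending only on them. For a matrix $f$ used at step $t$, write $f(s,\pi)=\sum_a\pi_t^\theta(a|s)f(s,a)$. The Bellman operator is
$$(B_tf)(s,a)=r_t(s,a)+\sum_{s'}P_t(s'|s,a)f(s',\pi).$$
The operator discrepancy of [1] is
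$$\operatorname{Dis}(p,q)=\min\{\|g-q\|_{\rm op}: g\text{ is a probability distribution with }\operatorname{supp}g\subseteq\operatorname{supp}p\}.$$

**Definition 1 (Horizon exponent).** Let $\alpha_2=2/5$, and let $\alpha_H=\frac23-\frac{20}{21(3^{H-1}+1)}$ for $H\ge3$.

Both of our bounds use these numbers through the following property, proved in Appendix A.3.

**Lemma 1.** *Let $H\ge2$. Define $a_H=0$ and, for $t<H$,*
$$a_t=\min\Big\{\frac{3(1+a_{t+1})}7,\ \frac{1+a_{t+1}}3+\frac{\alpha_H}6\Big\}.\tag{1}$$
*Then $\alpha_H=a_1\ge a_2\ge\dots\ge a_{H-1}\ge2/5$.*

## 3 Algorithm

The algorithm searches for a sequence of candidate matrices that passes two tests of the Bellman equation. Given a failure probability $\delta\in(0,1)$, set
$$\Delta=\frac{\varepsilon}{10H},\qquad \eta=\frac{\Delta}{2K},\qquad D=c_0\,d(S+A)\log\frac{2SAK}{\delta},$$
where $c_0=c_0(H,\varepsilon)$ is sufficiently large.

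**Candidates.** Let $\mathcal F\subset[0,H]^{S\times A}$ be a finite set that approximates, within $\eta$ entrywise, every matrix of rank at most $d$ with entries in $[0,H]$. Appendix A.1 constructs one with $\log|\mathcal F|\lesssim d(S+A)\log(2SAK)$.

**Quotas.** A quota matrix limits how many visits to each pair a test may use. Let $\mathcal W_t$ consist of all matrices
$$\rho(s,a)=\lceil u(s)\pi_t^\theta(a|s)\rceil\;\mathbf 1\{\pi_t^\theta(a|s)\ge v(s)\}\;\mathbf 1\{g(s,a)-g'(s,a)>j\Delta\},\tag{2}$$
where $u(s)\in[0,K]$, $v(s)\in[0,\infty]$, $g,g'\in\mathcal F$ and $j\in[4H]$. This family is finite.

**Tests.** Fix a step $t$, and let $n(z)$ be the number of visits to $z=(s,a)$ at that step. If the $i$-th visit leads to $s_i'$, its temporal-difference error is
$$\xi_i(z)=f_t(z)-r_t(z)-f_{t+1}(s_i',\pi),\qquad f_{H+1}=0.$$
For $\rho\in\mathcal W_t$, put $\bar n(z)=\min\{n(z),\rho(z)\}$ and $Z_2=\{z:\rho(z)\ge1,\ n(z)\ge2\}$. Let $N_1=\sum_z\bar n(z)$ and $N_2=|Z_2|$. The *mean test* and the *collision test* are
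$$\Big|\sum_z\sum_{i\le\bar n(z)}\xi_i(z)\Big|\le4H\sqrt{DN_1},\qquad \sum_{z\in Z_2}\xi_1(z)\xi_2(z)\le7H^2\sqrt{DN_2}.\tag{3}$$

> **Algorithm 1: Evaluation by mean and collision tests**
>
> **Data:** the dataset, $\pi^\theta$, $\mu_1$, $d$, $\varepsilon$, $\delta$. **Result:** an estimate $\widehat J$.
>
> 1. Draw $K'\sim\mathrm{Poisson}(K/2)$. If $K'>K$, output $0$. Otherwise keep the first $K'$ trajectories.
> 2. Find $(f_1,\dots,f_H)\in\mathcal F^H$ satisfying (3) for all $t\in[H]$ and $\rho\in\mathcal W_t$. If there is none, output $0$.
> 3. Output $\widehat J=\sum_s\mu_1(s)f_1(s,\pi)$.

Step 2 is an exhaustive search. Our results concern sample complexity, and we make no claim of computational efficiency.

## 4 Analysis

### 4.1 Infinite-sample setting

Under low-rank dynamics, Theorem 1 of [1] bounds the infinite-sample error by $2H\sqrt{dSA}\sum_t\operatorname{Dis}(d_t^\beta,d_t^\theta)$, with no coverage assumption. No estimator has this guarantee under Assumption 1 alone. The proof is in Appendix A.4.

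**Proposition 1.** *For every power of two $n$, there are two MDPs with $H=2$, $S=n+3$, $A=2n+1$ and common target and behavior policies, with the following properties. All matrices $r_t$ and $Q_t$ have rank at most one, and*
$$\sqrt{SA}\,\textstyle\sum_t\operatorname{Dis}(d_t^\beta,d_t^\theta)=O(n^{-1/2}).$$
*The two MDPs generate the same distribution of data, but $J=0$ in one and $J=1$ in the other.*

This is why we impose Assumption 2. Under it, infinite data determine $J$.

### 4.2 Finite-sample setting

To analyze Algorithm 1, we follow the target's probability of reaching a state where a surviving candidate is inaccurate. We bound this probability at each step in terms of its value at the next step. The proof is in Appendix A.1.

**Theorem 1 (Upper bound).** *Let $H\ge2$, and suppose Assumptions 1 and 2 hold. There is a constant $c=c(H,C,\varepsilon)$ such that, if*
$$K\ge c\,\max\big\{D,\ D^{1-\alpha_H}(Sm)^{\alpha_H}\big\},$$
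*then Algorithm 1 satisfies $|\widehat J-J|\le\varepsilon$ with probability at least $1-\delta$.*

No incoherence or condition number assumption is needed.

The exponent has the following informal explanation. Consider a state with $k$ samples, of which $x$ are representative of the target, and suppose a candidate overestimates its value. The residual is then positive except at actions that lead to another overestimated state. Say there are $M$ such actions.

To pass the mean test, these actions must cancel a total residual of order $x$. This creates a collision signal of order at least $x^2/M$, while they supply noise of order at most $\sqrt{\min(M,k)}$. The candidate therefore survives only if $x^2\lesssim M\sqrt{\min(M,k)}$.

The target takes these actions with probability $M/m$, so the next step has $x'\approx xM/m$ representative samples. Eliminating $M$ gives
$$x\lesssim\min\{(mx')^{3/7},\ (mx')^{1/3}k^{1/6}\},$$
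which is (1) on a logarithmic scale. The boundary conditions are $x\approx k$ at the first step and $x\approx1$ at the last.

### 4.3 Lower bound

The hard instances consist of about $S$ independent blocks, each of which realizes the cancellation and masking just described. The law of a block's data is analytic in a parameter, and it is independent of the block's value when that parameter is zero. Moment matching then hides the average value of the blocks. The proof is in Appendix A.2.

**Theorem 2 (Lower bound).** *For each $H\ge2$ there is a constant $c_H$ with the following property. Suppose $S\ge c_H$, $(\log S)^{12}\le m<A$, and*
$$K\le\frac{S\,m^{\alpha_H}}{c_H\log^3S}.$$
*Then every estimator has $\mathbb P(|\widehat J-J|>1/20)>1/3$ on some instance satisfying Assumptions 1 and 2 with $d=1$ and $C=20$. The reward matrices of this instance also have rank at most one.*

Combining the two theorems gives our main conclusion.

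**Corollary 1.** *Fix $H\ge2$, $d\ge1$, $C\ge20$ and $\varepsilon\le1/20$. For $(\log S)^{12}\le m<A\le S$,*
$$K^*=\widetilde\Theta\big(S\,m^{\alpha_H}\big),$$
*where $\widetilde\Theta$ hides constants and powers of $\log S$.*

### 4.4 Examples

**Diffuse targets.** Take $S=A=n$ and $m=n/2$, the dimensions of an example in [1]. Up to logarithmic factors, Corollary 1 gives the following rates.

| Horizon $H$ | 2 | 3 | 4 | 5 |
|---|---|---|---|---|
| $\alpha_H$ | $2/5$ | $4/7$ | $31/49$ | $188/287$ |
| $K^*$ | $n^{7/5}$ | $n^{11/7}$ | $n^{80/49}$ | $n^{475/287}$ |

At these sample sizes, the hard instances visit every state polynomially many times. The obstruction therefore differs from that of [5, 6], where states are rarely revisited.

**Deterministic targets.** If $m=1$, then $Sm\le D$, and Theorem 1 requires only $K\gtrsim D$. At a fixed horizon, the superlinear cost arises only when the target randomizes.

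## 5 Recovering the Linear Rate

Either of two additional assumptions removes the factor $m^{\alpha_H}$. The next result is a routine application of minimax weighting [8, 19], included for comparison. Its proof is in Appendix A.5.

**Proposition 2.** *Suppose Assumptions 1 and 2 hold. Suppose also that either (i) the probability $\pi_t^\beta(a|s)$ is recorded with each logged action, or (ii) the MDP has low-rank dynamics. Then some estimator is $\varepsilon$-accurate with probability at least $1-\delta$ whenever $K\ge c(H,C,\varepsilon)\,D$.*

Thus logging one number per action restores the linear rate for arbitrary dynamics. The value of known propensities in high dimensions is a classical theme [18]. Theorem 2 and Proposition 2 quantify it for low-rank offline RL.

## 6 Conclusion

The low-rank dynamics of [1] contribute more than a low-rank $Q$ function. Without them, the operator discrepancy does not control the error, and evaluating a covered target costs an additional factor $m^{\alpha_H}$. We determined this factor, up to logarithms, at every fixed horizon when $A\le S$. Our bounds need not match when $A\gg S$, and we have not optimized the dependence on $d$, $C$ and $\varepsilon$, or the constants depending on $H$. It also remains open whether a polynomial-time estimator attains these exponents.

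## Appendix A: Proofs

### A.1 Proof of Theorem 1

**Sizes of the families.** We may assume $d\le\min(S,A)$. A matrix of rank at most $d$ with entries in $[0,H]$ can be written as $UV^\top$, where $U,V$ have $d$ columns, $\|U\|_\infty\le H$ and $\|V\|_\infty\le1$. To see this, take a column basis of maximum volume and apply Cramer's rule. Round both factors toward zero on a grid of width $\eta/(2dH)$, and clip the product to $[0,H]$. The resulting matrices form the required set $\mathcal F$.

As $u(s)$ increases from $0$ to $K$, the integer vector $(\lceil u(s)\pi_t^\theta(a|s)\rceil)_a$ is nondecreasing and has sum at most $K+A$. It therefore takes at most $K+A+1$ values. The threshold $v(s)$ selects one of at most $A+1$ sets. Hence
$$|\mathcal W_t|\le4H|\mathcal F|^2(K+A+1)^{2S}.$$

Below we take a union bound over $O(H|\mathcal F|^2\max_t|\mathcal W_t|+H|\mathcal F|^H)$ events, each failing with probability at most $2e^{-D}$. For large $c_0$, the total failure probability is at most $\delta/2$. Also $\mathbb P(K'>K)\le e^{-K/6}\le\delta/2$. We work on the event that none of these failures occurs.

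**Concentration of the tests.** Regard the dataset as the start of an infinite i.i.d. sequence. At each step $t$, the counts $n(z)$ in the first $K'$ trajectories are independent Poisson variables with means $\lambda(z)=Kd_t^\beta(z)/2$. Given the counts, the errors $\xi_i(z)$ are independent and bounded by $2H$ in absolute value. Their means are $e(z)=(f_t-B_tf_{t+1})(z)$. Hoeffding's inequality gives, for all steps, candidates and quotas,
$$\Big|\sum_z\sum_{i\le\bar n(z)}\big(\xi_i(z)-e(z)\big)\Big|\le3H\sqrt{DN_1},\qquad \Big|\sum_{z\in Z_2}\big(\xi_1(z)\xi_2(z)-e(z)^2\big)\Big|\le6H^2\sqrt{DN_2}.$$

Choose $Q_t^\circ\in\mathcal F$ within $\eta$ of $Q_t$. Its residual is at most $2\eta\le1/K$ in absolute value, and $N_1,N_2\le K$. Hence $Q^\circ$ passes (3), and the algorithm finds a candidate. Every candidate that passes satisfies
$$\Big|\sum_z\bar n(z)e(z)\Big|\le7H\sqrt{DN_1},\qquad \sum_{z\in Z_2}e(z)^2\le13H^2\sqrt{DN_2}.\tag{4}$$

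**The recursion.** Fix $f\in\mathcal F^H$ and $\sigma\in\{\pm1\}$. Define
$$\phi_t=\sigma(f_t-Q_t^\circ),\qquad h_t=4\Delta(H+1-t),\qquad \mathcal B_t=\{s:\phi_t(s,\pi)>h_t\},\qquad X_t=K\mu_t^\theta(\mathcal B_t).$$
We set $\phi_{H+1}=0$, $\mathcal B_{H+1}=\emptyset$ and $X_{H+1}=0$. Also put
$$x_t=X_t/D,\qquad k=K/D\ge1,\qquad \Gamma=\max\{1,Sm/D\}.$$

**Lemma 2.** *For every $f$ that passes (3), both signs $\sigma$, and every $t\in[H]$,*
$$x_t\lesssim1+x_{t+1}+\min\big\{(\Gamma x_{t+1})^{3/7},\ (\Gamma x_{t+1})^{1/3}k^{1/6}\big\}.$$

*Proof.* We may assume $X_t>0$.

*Step 1: choosing a quota.* Let $q=Kd_t^\theta$, $\zeta=\Delta/H$ and $q_0=\zeta X_t/(2Sm)$. Set
$$R=\{z:\phi_t(z)>h_t-\Delta,\ q(z)\ge q_0\},\qquad \rho=\lceil q\rceil\,\mathbf 1_R.$$
This quota has the form (2), with $u=K\mu_t^\theta$ and $v=q_0/u$.

Since $\phi_t\le H$, at each $s\in\mathcal B_t$ the target chooses an action with $\phi_t(s,a)>h_t-\Delta$ with probability at least $\zeta$. The pairs with $q(z)<q_0$ have total $q$-mass at most $Smq_0$. Thus $q(R)\ge\zeta X_t/2$.

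Split $R$ into $R'=\{z\in R:P_t(\mathcal B_{t+1}|z)>\zeta\}$ and $G=R\setminus R'$. Write $M=|R'|$ and $Y=\min(M,K)$. Since $\sum_zq(z)P_t(\mathcal B_{t+1}|z)=X_{t+1}$, we have
$$q(R')\le\frac{X_{t+1}}\zeta,\qquad M\le\frac{q(R')}{q_0}\lesssim\frac{Sm\,X_{t+1}}{X_t},\qquad X_t\lesssim q(G)+X_{t+1}.\tag{5}$$
For $z\in G$, the expectation of $\phi_{t+1}(s',\pi)$ is at most $h_{t+1}+\zeta H$. Therefore
$$\sigma e(z)\ge(h_t-\Delta)-(h_{t+1}+\zeta H)-2\eta\ge\Delta\qquad(z\in G).\tag{6}$$

*Step 2: concentration of the counts.* The objects in Step 1 depend on $(f,\sigma,t)$ but not on the data, so a union bound over these triples applies. We use the following consequence of Bernstein's inequality. If $Z$ is a sum of independent $[0,1]$-valued variables, then $Z\lesssim\mathbb EZ+D$ and $\mathbb EZ\lesssim Z+D$ with probability at least $1-2e^{-D}$.

Let $N_G=\sum_{z\in G}\bar n(z)$. Split $n(z)$ into $\rho(z)$ independent Poisson variables of equal mean. Then $\bar n(z)$ is at least the number of nonzero parts. This number is binomial, with mean at least $\frac12\min\{\lambda(z),\rho(z)\}\ge q(z)/(4C)$ by Assumption 2. Hence
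$$q(G)\lesssim N_G+D.\tag{7}$$

Let $p_j(z)=\mathbb P(n(z)\ge j)$. Splitting $n(z)$ into two parts gives $p_2\ge(1-e^{-\lambda/2})^2\ge p_1^2/4$. Define
$$E_1=\sum_{z\in R'}\mathbf 1\{n(z)\ge1\}\,|e(z)|,\qquad E_2=\sum_{z\in R}\mathbf 1\{n(z)\ge2\}\,e(z)^2.$$
Concentration of $E_1$, the Cauchy–Schwarz inequality, and concentration of $E_2$ give, in turn,
$$E_1\lesssim D+\sum_{R'}p_1|e|\lesssim D+\Big(M\sum_Rp_2e^2\Big)^{1/2}\lesssim D+\sqrt{M(E_2+D)}.\tag{8}$$

*Step 3: the collision test.* At most $Y$ pairs in $R'$ are visited. By (6), it follows that $N_2\le E_2/\Delta^2+Y$. The second inequality in (4) gives $E_2\lesssim\sqrt{D(E_2+Y)}$, and so
$$E_2\lesssim D+\sqrt{DY}.\tag{9}$$

*Step 4: the mean test.* Since $\bar n(z)\le\mathbf 1\{n(z)\ge1\}+q(z)$, we have
$$N_1\le N_G+Y+q(R'),\qquad \sum_{R'}\bar n\,|e|\le E_1+2Hq(R').$$
The first inequality in (4), together with (6), gives
$$\Delta N_G\le7H\sqrt{D\big(N_G+Y+q(R')\big)}+E_1+2Hq(R').$$
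Solving for $N_G$ and using (5), (7), (8) and (9), we obtain
$$X_t\lesssim D+X_{t+1}+\sqrt{MD}+M^{1/2}(DY)^{1/4}.$$
If $M\le D$, the term $\sqrt{MD}$ is at most $D$. Otherwise $Y\ge D$, and it is at most the last term. Consequently, either $x_t\lesssim1+x_{t+1}$, or
$$x_t\lesssim\min\{(M/D)^{3/4},\ (M/D)^{1/2}k^{1/4}\}.$$
In the second case, substitute $M/D\lesssim\Gamma x_{t+1}/x_t$ from (5) and solve each inequality for $x_t$. ∎

**Conclusion.** Write $k=\Lambda\Gamma^{\alpha_H}$. The hypothesis of the theorem says that $\Lambda\ge c$, and we take $c\ge1$. We claim that
$$x_t\lesssim\Lambda^{1/4}\Gamma^{a_t}\qquad(t\in[H]).$$
Lemma 2 gives $x_H\lesssim1$. For the inductive step, use $a_{t+1}\le a_t$ and the branch that attains the minimum in (1). The two branches contribute the powers $\Lambda^{3/28}$ and $\Lambda^{1/12+1/6}$, both at most $\Lambda^{1/4}$. This proves the claim.

Since $a_1=\alpha_H$, we get $\mu_1(\mathcal B_1)=x_1/k\lesssim\Lambda^{-3/4}$. For large $c$ and both signs $\sigma$,
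$$\sigma(\widehat J-J)\le\eta+4H\Delta+H\mu_1(\mathcal B_1)\le\varepsilon.\qquad∎$$

### A.2 Proof of Theorem 2

In this proof, constants depend only on $H$, and $o(1)$ refers to $S\to\infty$, uniformly in $m$ and $A$.

**Parameters.** Set
$$L=\lceil2\log_2S\rceil,\qquad \tau=\frac1{4L^2},\qquad \Lambda=2\cdot20^HL^3,\qquad x_t=\frac{m^{a_t}}\Lambda,\qquad k=x_1.$$
It suffices to prove the theorem for $K\le(S-2)k$. For $t<H$, let $a_t'=\min\{\alpha_H,4a_t/3\}$ and
$$y_t=\frac{m^{a_t'}}\Lambda,\qquad \lambda_t=\frac{x_t}m,\qquad U_t=\frac{m\sqrt{y_t}}{x_t^2}.$$
Note that $x_t,y_t\le k\le m$. Inverting (1) gives $a_{t+1}=3a_t-a_t'/2-1$. Together with $a_t'\le4a_t/3$, this implies
$$U_t=\Lambda^{3/2}\frac{x_t}{x_{t+1}}\ge1,\qquad \frac{y_t}m\le\frac1\Lambda\cdot\frac{x_{t+1}}{x_t}.\tag{10}$$
We have $a_t,a_t'\ge2/5$ and $m\ge(\log S)^{12}$. So, for large $S$,
$$\lambda_tU_t\le\frac{\Lambda^{1/2}}{m^{2/15}}\le\frac16,\qquad y_t\ge\frac{m^{2/5}}\Lambda\ge6\log S,\qquad \frac m{2U_t}\ge\frac{m^{8/15}}{2\Lambda^{3/2}}\ge6\log S.\tag{11}$$

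**The instances.** The states are $i\in[n]$, where $n=S-2$, and two absorbing states $\oplus,\ominus$. The initial distribution is uniform on $[n]$. We use the actions $0,1,\dots,m$. Any other action copies action $0$ and is never played. The target is uniform on $[m]$, and the behavior policy agrees with it at $\oplus$ and $\ominus$.

Each state $i$, which we call a block, has a sign $b=b_i\in\{\pm1\}$ and a parameter $w=w_i\in[\tau,1]$. Rewards vanish before step $H$. At step $H$, action $0$ pays zero. The actions in $[m]$ pay $1$ at $\oplus$, $0$ at $\ominus$, and $(1+b_i)/2$ at $i$.

At a step $t<H$, every action at $i$ has a *rate vector* $v\in\mathbb R_{\ge0}^3$, whose coordinate sum we denote by $|v|$. The action leads to $(\oplus,\ominus,i)$ with probabilities $v/|v|$. The behavior policy chooses it with probability proportional to $|v|$. Define
$$\gamma_t=\prod_{j=t}^{H-1}(1-2^{-j})\in(\tfrac14,1],\qquad \ell_t^b=\Big(\frac{1+b\gamma_t}2,\frac{1-b\gamma_t}2,0\Big),\qquad z_t=(1,1,2^{t+1}-2).$$
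Action $0$ has rate vector $kz_t$. Let $u=1+wU_t$. Independently over steps, blocks and actions, each $a\in[m]$ receives one of three types.

| Type | Probability | Rate vector |
|---|---|---|
| ordinary | $(1-y_t/m)(1-1/u)$ | $\lambda_t\ell_t^b$ |
| cancelling | $(1-y_t/m)/u$ | $\lambda_t\ell_t^b+u\lambda_t(z_t-\ell_t^b)$ |
| masking | $y_t/m$ | $z_t$ |

These vectors are nonnegative because $z_t\ge\ell_t^b$. At step $H$, the behavior probabilities at $i$ are proportional to the rate $4k$ for action $0$ and the rate $wx_H/m$ for each $a\in[m]$.

**Rank.** Both $\ell_t^b$ and $z_t$ satisfy the linear equation
$$v_1-v_2+b\gamma_{t+1}v_3=b\gamma_t(v_1+v_2+v_3).$$
Hence every rate vector at $(t,i)$ satisfies it. Backward induction gives $Q_t(i,a)=(1+b_i\gamma_t)/2$ for all actions $a$ and all $t<H$. Thus $Q_t$ has constant rows for $t<H$, and $Q_H=r_H$ has rank one. Moreover,
$$J=\frac12+\frac{\gamma_1}{2n}\sum_ib_i.\tag{12}$$

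**Coverage.** Call an instance *regular* if every $(t,i)$ with $t<H$ has at most $2y_t$ masking actions and at most $2m/u$ cancelling actions. Since $u\le2U_t$, (11) and the Chernoff bound show that the instance is regular with probability $1-o(1)$.

**Lemma 3.** *A regular instance satisfies Assumption 2 with $C=20$.*

*Proof.* For $t<H$, the total rate at $(t,i)$ is at most $(k+2y_t+2x_t)|z_t|\le5k|z_t|$. At step $H$ it is at most $5k$. The behavior policy therefore plays action $0$ with probability at least $1/5$. It follows that $\mu_t^\beta(i)\ge10^{1-t}/n$. It also follows that $\mu_t^\beta(\oplus),\mu_t^\beta(\ominus)\ge1/20$ for $t\ge2$, which handles the absorbing states.

Each $a\in[m]$ has rate at least $x_t/m$ for $t<H$, and at least $\tau x_H/m$ for $t=H$. Thus $\pi_t^\theta(a|i)/\pi_t^\beta(a|i)$ is at most $20$ at $t=1$, which handles the first step. At every step this ratio is at most $5\cdot2^{t+1}k/(\tau x_t)$.

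The target can remain at $i$ only by choosing a cancelling or masking action. By (10), it does so with probability at most
$$\frac{2y_t}m+\frac2{\tau U_t}\le\kappa\,\frac{x_{t+1}}{x_t},\qquad \kappa:=\frac2\Lambda+\frac2{\tau\Lambda^{3/2}}\le20^{1-H}\tau.$$
For $t\ge2$, this gives $\mu_t^\theta(i)\le\kappa x_t/(kn)$. Multiplying these bounds yields $d_t^\theta(i,a)/d_t^\beta(i,a)\le20^t\kappa/\tau\le20$. ∎

**Reduction to independent blocks.** Consider the following Poisson experiment. For $t<H$, each action at each block reveals three independent Poisson counts whose means form its rate vector. At step $H$, each action reveals a Poisson count with mean equal to its rate. Its reward is revealed if the count is positive.

Given the instance, the observations at $(t,i)$, listed in random order, are i.i.d. behavior transitions from $i$. The lists are independent, and each has a Poisson length with mean at least $4k$.

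We can simulate $K\le nk$ trajectories by drawing their initial states and consuming these lists. Behavior at the absorbing states is known. By the Chernoff bound and $k\ge6\log S$, with probability $1-o(1)$ every block starts at most $2k$ trajectories and every list has length at least $2k$. On this event no list is exhausted. Extending the lists to infinite i.i.d. sequences shows that the simulated dataset is within $o(1)$ of the true one in total variation.

Let $\mathsf P_w^b$ be the law of one block's Poisson observations, averaged over its action types.

**Lemma 4.** *The difference $\Phi(w)=\mathsf P_w^{+}-\mathsf P_w^{-}$ extends to an entire $\ell_1$-valued function of $w\in\mathbb C$. It satisfies $\Phi(0)=0$ and $\|\Phi(w)\|_1\lesssim1$ for $|w|\le2$.*

*Proof.* For $v\in\mathbb C^3$, define a complex measure on $\mathbb Z_{\ge0}^3$ by
$$F(v)(n_1,n_2,n_3)=\prod_je^{-v_j}\frac{v_j^{n_j}}{n_j!}.$$
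Its total mass is one. Fix $t<H$ and use the Hilbert norm $\|g\|^2=\sum|g|^2/F(z_t)$, which dominates the $\ell_1$ norm. Direct summation gives
$$\|F(v)\|^2=\exp\Big(\sum_j\frac{|v_j-z_{t,j}|^2}{z_{t,j}}\Big).$$
Hence the function
$$\psi(u)=F\big(\lambda_t\ell_t^b+u\lambda_t(z_t-\ell_t^b)\big)$$
is locally bounded in this norm. Its coordinates are entire, so $\psi$ is entire. Also $\|\psi(u)\|\lesssim1$ for $|u|\le1/\lambda_t$. By Cauchy's estimate, its Taylor coefficients satisfy $\|\psi_j\|\lesssim\lambda_t^j$.

The counts of one action in $[m]$ have law
$$p_w=\frac{y_t}mF(z_t)+\Big(1-\frac{y_t}m\Big)\Psi(1+wU_t),\qquad \Psi(u)=\psi(0)+\frac{\psi(u)-\psi(0)}u.$$
The singularity of $\Psi$ at zero is removable, so $p_w$ is entire and has total mass one. Since $\Psi(1)=F(\lambda_tz_t)$, the measure $p_0$ is a probability distribution that does not depend on $b$.

For $|w|\le2$ we have $|u|\le3U_t$, and $3U_t\lambda_t\le1/2$ by (11). Therefore
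$$\|\Psi(u)-\Psi(1)\|=\Big\|\sum_{j\ge2}\psi_j\,(u^{j-1}-1)\Big\|\lesssim\lambda_t^2U_t.$$
We now use the Cauchy–Schwarz inequality and the bound $p_0\ge(y_t/m)F(z_t)$. For a constant $c'$,
$$\|p_w\|_1^2\le\sum\frac{|p_w|^2}{p_0}=1+\sum\frac{|p_w-p_0|^2}{p_0}\le1+c'\,\frac{m\lambda_t^4U_t^2}{y_t}=1+\frac{c'}m.$$
The $\ell_1$ norm is multiplicative under products of measures, so $\|p_w^{\otimes m}\|_1\le e^{c'/2}$.

At step $H$, the law of the observations from the actions in $[m]$ is entire in $w$. Its $\ell_1$ norm is at most $e^{2|w|x_H}\le e^4$. At $w=0$ it is the point mass on the empty observation, whatever the sign $b$. Finally, the observations from action $0$ depend on neither $b$ nor $w$. The law $\mathsf P_w^b$ is the product of all these factors, and the lemma follows. ∎

**The priors.** We use a standard moment-matching argument, as in [16].

**Lemma 5.** *There is a signed measure $\nu$ on $[\tau,1]$ such that $|\nu|$ is a probability measure, $\int d\nu\ge1/2$, and $\int w^j\,d\nu=0$ for $1\le j\le L$.*

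*Proof.* Let $p$ be a polynomial of degree at most $L$. Markov's inequality states that $\max_{[0,1]}|p'|\le2L^2\max_{[0,1]}|p|$. Since $2L^2\tau=1/2$, it follows that $|p(0)|\le\max_{[0,1]}|p|\le2\max_{[\tau,1]}|p|$. By the Hahn–Banach and Riesz theorems, the functional $p\mapsto p(0)$ is represented by a signed measure on $[\tau,1]$ of total variation at most $2$. Divide this measure by its total variation. ∎

For $\sigma\in\{\pm1\}$, define a prior as follows. Draw the $w_i$ independently from $|\nu|$, set $b_i=\sigma\,\frac{d\nu}{d|\nu|}(w_i)$, and then draw the action types.

The laws of one block's observations under the two priors differ by $\int\Phi\,d\nu$. By Lemma 4, the Taylor series of $\Phi$ has no constant term, and its $j$-th coefficient has norm $\lesssim2^{-j}$. By Lemma 5, the terms of degrees $1,\dots,L$ integrate to zero. Hence
$$\Big\|\int\Phi\,d\nu\Big\|_1\lesssim2^{-L}\le S^{-2}.$$
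The blocks are independent, so the two Poisson experiments are at total variation distance $O(1/S)$. The two laws of the trajectory dataset are therefore at distance $o(1)$.

Under prior $\sigma$, we have $\mathbb E[\sigma b_i]\ge1/2$. By Hoeffding's inequality, with probability $1-o(1)$ the instance is regular and $\sigma\sum_ib_i\ge2n/5$. Then (12) gives $\sigma(J-1/2)>1/20$.

Suppose an estimator were $1/20$-accurate with probability at least $2/3$ on every regular instance. The sign of $\widehat J-1/2$ would then equal $\sigma$ with probability at least $2/3-o(1)$ under each prior. For large $S$, this contradicts the bound on total variation. ∎

### A.3 Proof of Lemma 1

For $H=2$, we have $a_1=\min\{3/7,\ 1/3+1/15\}=2/5$.

For $H\ge3$, we have $4/7\le\alpha_H<2/3$, so $a_{H-1}=3/7$. Whenever $a_{t+1}\ge3/7$, the first expression in (1) exceeds the second by
$$\frac{2(1+a_{t+1})}{21}-\frac{\alpha_H}6\ge\frac{20}{147}-\frac19>0.$$
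All earlier steps therefore use the second expression. Its fixed point is $a_*=1/2+\alpha_H/4>3/7$, so
$$a_t=a_*-(a_*-3/7)\,3^{-(H-1-t)}\qquad(t<H).$$
This sequence is decreasing in $t$. With $v=3^{2-H}$, the equation $a_1=\alpha_H$ is equivalent to $\alpha_H=(2-2v/7)/(3+v)$. This is the value in Definition 1. ∎

### A.4 Proof of Proposition 1

Let $W$ be an $n\times n$ Hadamard matrix, and let $\Sigma=[W,-W]$. The states are $[n]\cup\{X_0,X_1,Y\}$, the actions are $0,\dots,2n$, and $\mu_1$ is uniform on $[n]$. The two MDPs are indexed by $b\in\{0,1\}$.

At step 1, rewards are zero. From $s\in[n]$, an action with $\Sigma_{sa}=1$ leads to $X_b$, and an action with $\Sigma_{sa}=-1$ leads to $Y$. Action $0$ leads to $X_0$ or $X_1$ with equal probability. The other three states copy the transitions of state $1$. The target is uniform on the $n$ positive actions. The behavior policy plays action $0$ with probability $1/2$ and is otherwise uniform on the negative actions.

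At step 2, only action $1$ is rewarded. It pays $1$ at $X_1$, $b$ at $Y$, and zero elsewhere. The target plays action $1$. The behavior policy plays action $0$ at $Y$ and action $1$ elsewhere.

The data do not depend on $b$, while $J=b$. The matrix $Q_2=r_2$ has rank one. So does $Q_1$, which equals $1/2$ in column $0$ and $b$ in all other columns.

At step 2 the target is covered, so the discrepancy is zero. At step 1, let $g$ be uniform on the negative entries of $\Sigma$. Then
$$\operatorname{Dis}(d_1^\beta,d_1^\theta)\le\|g-d_1^\theta\|_{\rm op}=\|\Sigma\|_{\rm op}/n^2=\sqrt2\,n^{-3/2}.\qquad∎$$

### A.5 Proof of Proposition 2

We define a class $\mathcal G_t$ of weight functions for each case.

- In case (i), it consists of the functions $\min\{C,\ u(s)\pi_t^\theta(a|s)/\pi_t^\beta(a|s)\}$, where $u(s)\in\eta\mathbb Z\cap[0,C]$.
- In case (ii), it consists of the functions $\operatorname{sgn}(g-2g')$, where $g,g'\in\mathcal F$.

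In both cases the weights are bounded by $C$, can be evaluated on the data, and satisfy $\log|\mathcal G_t|\lesssim D$.

Choose $f\in\mathcal F^H$ to minimize the largest absolute empirical average of a weighted temporal-difference error, over all $t$ and $w\in\mathcal G_t$. Output $\widehat J=\sum_s\mu_1(s)f_1(s,\pi)$, and let $e_t=f_t-B_tf_{t+1}$. Hoeffding's inequality, a union bound and comparison with $Q^\circ$ show that, with probability at least $1-\delta$,
$$|\langle d_t^\beta,\ w\circ e_t\rangle|\lesssim\sqrt{D/K}\qquad\text{for all }t\text{ and }w\in\mathcal G_t,$$
where $\circ$ is the entrywise product.

In case (i), round $u=\mu_t^\theta/\mu_t^\beta$ down to the grid. The resulting weight satisfies $\|d_t^\beta\circ w-d_t^\theta\|_1\le\eta$.

In case (ii), the matrix $\frac12B_tf_{t+1}$ has rank at most $d$ and entries in $[0,H]$. Hence $e_t$ is within $2\eta$ of $f_t-2g'$ for some $g'\in\mathcal F$. The corresponding weight satisfies $|e_t|\le w\circ e_t+4\eta$, and Assumption 2 transfers the resulting bound from $d_t^\beta$ to $d_t^\theta$.

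In either case, $|\langle d_t^\theta,e_t\rangle|\lesssim\sqrt{D/K}$. The telescoping identity $\widehat J-J=\sum_t\langle d_t^\theta,e_t\rangle$ completes the proof. ∎
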